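\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\fP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Coherence of high-dimensional Gaussian matrices:\\ the critical bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\tau$-coherence of an $(n\times p)$ observation matrix is its largest empirical correlation, in absolute value, outside a band of width $\tau$. For Gaussian data with correlations bounded by $1-\delta$, we find how wide the band can be before the usual Gumbel limit is lost. On the logarithmic scale, the critical width is
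\[
\tau^*=\big(1+\delta(2-\delta)(p^{4/n}-1)\big)^{n/4}.
\]
Below $\tau^*$ the limit holds for every such banded matrix, and above $\tau^*$ it fails for an explicit one. For fixed $\delta$, no relation between $n$ and $p$ is needed. When $\log p=o(n)$, the critical exponent is $\delta(2-\delta)$, between three and four times the exponent obtained by Shao and Zhou. We also allow the transitional band of Boucher, Chauveau and Zani, and determine its critical width. The proof applies the Chen--Stein method to blocks of columns and rules out clusters of large correlations by solving a decoding problem.
\end{abstract}

\section{Introduction}

Large random matrices are a standard tool for inference when the number $p$ of variables exceeds the number $n$ of observations. Some tests of covariance structure use the spectrum of the empirical correlation matrix. Others, designed for sparse alternatives, use its largest entry. This paper concerns a statistic of the second kind, which serves to test whether a covariance matrix is banded.

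Let $\X$ be an $(n\times p)$ matrix whose rows are independent copies of a Gaussian vector with arbitrary mean, positive variances and correlation matrix $R=(r_{kj})$. Write $\X^k$ for its $k$-th column, $\overline{\X^k}$ for the average of this column, and $\mathbf 1_n=(1,\dots,1)^{\top}$. With $\cos(x,x')=\ip{x}{x'}/(\|x\|\|x'\|)$, Pearson's coefficients are
\[
\rho_{kj}=\cos\big(\X^k-\overline{\X^k}\mathbf 1_n,\ \X^j-\overline{\X^j}\mathbf 1_n\big).
\]

\begin{defn}[\cite{CJ11}]
For an integer $1\le\tau<p$, the $\tau$-coherence of $\X$ is $L_{n,\tau}=\max_{|k-j|\ge\tau}|\rho_{kj}|$. The coherence of $\X$ is $L_{n,1}$.
\end{defn}

Jiang \cite{Ji04} obtained a Gumbel limit for the coherence when the entries are independent and $p$ is proportional to $n$. For independent spherical columns, Cai and Jiang \cite{CJ12} treated the three regimes $\log p\ll n$, $\log p\asymp n$ and $\log p\gg n$. Equicorrelated and Toeplitz populations, for which other limits appear, are studied in \cite{FJ19,JP23,HJPQ26}.

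For banded $R$, the reference result is the convergence
\begin{equation}\label{old}
nL_{n,\tau}^2-4\log p+\log\log p\ \xrightarrow{\ \mathcal L\ }\ Z,
\qquad \fP(Z\le y)=\exp\Big(-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big).
\end{equation}
Suppose that, for a fixed $\delta>0$, all but $o(p)$ of the variables have no correlation larger than $1-\delta$ in absolute value. Then \eqref{old} is known in the following cases.
\begin{itemize}
\item Cai and Jiang \cite{CJ11} assume $\log p=o(n^{1/3})$ and $\tau=p^{o(1)}$.
\item Shao and Zhou \cite[Theorem 2.3]{SZ14} assume $\log p=o(n^{1/2})$ and $\tau=o(p^{\varepsilon_\delta})$, where $\varepsilon_\delta=(2\delta-\delta^2)/(4-2\delta+\delta^2)$. They also treat non-Gaussian data.
\item Boucher, Chauveau and Zani \cite{BCZ21} keep the conditions of \cite{CJ11} and add a transitional band of width $K=O(p^\nu)$, in which all correlations equal $\epsilon_n\sim\gamma\sqrt{\log p/n}$. They require $|\gamma|<2-\sqrt2$ and
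\begin{equation}\label{bcz}
\nu<\min\Big(\frac13\Big(\frac{\gamma^2}2-2|\gamma|+1\Big),\ \frac{\delta^2(2-\delta)^2}{36}\Big).
\end{equation}
\end{itemize}
Xiao and Wu \cite{XW13} allow wider bands for a studentized version of the statistic, under additional weak dependence conditions.

Our aim is to replace these sufficient conditions by the actual thresholds. We work with integers $\tau\ge1$, $K\ge0$ and a nonnegative sequence $\epsilon_n\to0$ such that
\begin{equation}\label{model}
|r_{kj}|\le\epsilon_n\quad\text{if }\tau\le|k-j|\le\tau+K,
\qquad r_{kj}=0\quad\text{if }|k-j|>\tau+K .
\end{equation}
This contains the model of \cite{BCZ21}, and the entries of the transitional band may now differ from one another.

In \cite{CJ11,SZ14,BCZ21}, the Chen--Stein method \cite{AGG89} is applied to individual entries, which requires a bound on the expected number of pairs of neighbouring exceedances. We apply it to blocks of columns. It then remains to show that the union bound is asymptotically exact for two blocks. This holds if, given that one entry is large, the data reveal which entry it is. We construct an estimator which does so up to the critical width.

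Several ideas in this construction come from elsewhere. Conditioning on an exceedance is a form of planting, as in \cite{AC08}. The comparison of a conditioned sample with a tilted one follows Diaconis and Freedman \cite{DF88}. The telescoping product of Bayesian predictive densities is classical; see \cite{YB99}. Our packing bound is a Euclidean form of the Johnson bound, and the links between minimum distance, list decoding and random errors are a theme of coding theory \cite{RU10,KH26}. The main new step is Lemma \ref{list}.

Section \ref{results} states the results and Section \ref{num} compares the exponents numerically. Section \ref{proofs} proves the results, using lemmas which are established in Section \ref{tech}. All parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $u_n\asymp v_n$ if $u_n=O(v_n)$ and $v_n=O(u_n)$.

\section{Main result}\label{results}

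\begin{defn}
For $\delta=\delta_n\in(0,1)$, let
\[
\Gamma_{p,\delta}=\{k:\ |r_{kj}|>1-\delta\text{ for some }j\ne k\},
\qquad
\tau^*=\big(1+\delta(2-\delta)(p^{4/n}-1)\big)^{n/4}.
\]
The height and the width of the transitional band are measured by
\[
\gamma=\limsup_{n\to\infty}\ \epsilon_n\sqrt{\frac n{\log p}},
\qquad
\nu=\limsup_{n\to\infty}\frac{\log(K+1)}{\log p}.
\]
The normalized $\tau$-coherence is
\[
T_n=-(n-2)\log(1-L_{n,\tau}^2)-4\log p+\log\Big(\frac n4\big(1-p^{-4/n}\big)\Big).
\]
\end{defn}

The transformation $\log(1-L^2)$ is the one used in \cite{CJ12} for independent columns. By concavity of the logarithm, $p^{\delta(2-\delta)}\le\tau^*\le p$. Moreover,
\[
\log\tau^*\sim\delta(2-\delta)\log p\quad\text{if }\log p=o(n),
\qquad
\log\tau^*\asymp\delta\log p\quad\text{if }\log p=O(n).
\]

\begin{thm}\label{main}
Let $p=p_n\to\infty$ and let $R$ satisfy \eqref{model}. Assume:
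\begin{description}
\item[Hyp 1:] either $\inf_n\delta_n>0$, or $\log p=O(n)$ and $\delta_n\log p\to\infty$;
\item[Hyp 2:] $\limsup\,\log\tau/\log\tau^*<1$;
\item[Hyp 3:] $|\Gamma_{p,\delta}|=o(p)$;
\item[Hyp 4:] $\gamma+\sqrt{2+2\nu}<2$.
\end{description}
Then $T_n$ converges in law to the variable $Z$ of \eqref{old}.
\end{thm}

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{main}, the convergence \eqref{old} holds if and only if $\log p=o(\sqrt n)$.
\end{cor}

For fixed $\delta$, Hyp 1 puts no restriction on $p$, and Hyp 2 allows $\tau=O(p^x)$ for every $x<\delta(2-\delta)$. Hyp 4 is equivalent to
\[
\gamma<2-\sqrt2\qquad\text{and}\qquad\nu<\frac{\gamma^2}2-2\gamma+1 .
\]
Thus both the factor $1/3$ and the term involving $\delta$ disappear from \eqref{bcz}. In particular, we recover the main theorem of \cite{BCZ21} and the Gaussian case of \cite[Theorem 2.3]{SZ14}.

The next theorem shows that the thresholds cannot be moved. Let $R(h,r)$ be the block diagonal correlation matrix whose blocks have size $h$ (the last one may be smaller) and off-diagonal entries equal to $r$. The matrix $R(\tau,1-\delta)$ satisfies \eqref{model} with $K=0$ and $\epsilon_n=0$, and its set $\Gamma_{p,\delta}$ is empty.

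\begin{thm}\label{sharp}
Let $p\to\infty$ with $\log p=O(n)$.
\begin{enumerate}
\item[(i)] Let $R=R(\tau,1-\delta)$. If $\delta\log p\to\infty$ and $\liminf\,\log\tau/\log\tau^*>1$, then $T_n\to-\infty$ in probability.
\item[(ii)] Let $\tau=2$ and $R=R(2,1-\delta)$. If $\delta\log p=O(1)$, then $T_n$ does not converge in law to $Z$.
\item[(iii)] Let $\log p=o(n)$ and $\tau=p^{o(1)}$. Suppose that the upper limits defining $\gamma<\infty$ and $\nu<1$ are limits, and that $\gamma+\sqrt{2+2\nu}>2$. Then $T_n\to+\infty$ in probability for every $R$ satisfying \eqref{model} whose transitional entries all equal $\epsilon_n$, or all equal $-\epsilon_n$. The same holds for $\tau=1$ and $R=R(K+2,\epsilon_n)$.
\end{enumerate}
\end{thm}

If $\delta$ is fixed and $\log p/n\to\infty$, then $\log\tau^*\sim\log p$, so the exponent in Hyp 2 is optimal in that regime too. Parts (i) and (ii) concern the worst case: a particular matrix may satisfy the limit theorem beyond these thresholds. We do not treat equality in Hyp 2 or Hyp 4, nor the case where $\delta\to0$ and $\log p/n\to\infty$ together.

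\section{Numerical aspects}\label{num}

The table gives the suprema of the admissible exponents of $\tau$ and $K$, as powers of $p$. The values are evaluations of the formulas above; no simulation is involved. For $K$ we take $\gamma=0.1$, the value used in the experiments of \cite{BCZ21}.

\begin{center}
\begin{tabular}{lllccc}
\hline
 & result & range of $p$ & $\delta=0.1$ & $\delta=0.5$ & $\delta=0.9$\\
\hline
$\tau$ & \cite{CJ11,BCZ21} & $\log p=o(n^{1/3})$ & $0$ & $0$ & $0$\\
 & \cite{SZ14} & $\log p=o(n^{1/2})$ & $0.050$ & $0.231$ & $0.329$\\
 & Theorem \ref{main} & $\log p=o(n)$ & $0.190$ & $0.750$ & $0.990$\\
 & Theorem \ref{main} & $\log p\sim n/4$ & $0.283$ & $0.828$ & $0.994$\\
 & Theorem \ref{main} & $\log p/n\to\infty$ & $1$ & $1$ & $1$\\
\hline
$K$ & \cite{BCZ21} & $\log p=o(n^{1/3})$ & $0.001$ & $0.016$ & $0.027$\\
 & Theorem \ref{main} & $\log p=o(n)$ & $0.805$ & $0.805$ & $0.805$\\
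\hline
\end{tabular}
\end{center}

\section{Proof of the main result}\label{proofs}

\subsection{Notations}\label{nota}

Put $N=n-1$. Standardize the variables and rotate $\R^n$ so that $\mathbf 1_n$ lies on the last axis. We may then assume that $\rho_{kj}=\cos(X^k,X^j)$, where $X^1,\dots,X^p\in\R^N$ are the columns of a matrix with $N$ independent $\mathcal N(0,R)$ rows.

For independent standard Gaussian vectors $W,W'$ in $\R^N$, let $q(s)=\fP(|\cos(W,W')|>s)$. By rotation invariance, $\cos(W,W')$ is independent of $(W,\|W'\|)$.

\begin{lem}\label{tail}
Let $s=s_n\in(0,1)$ with $ns^2\to\infty$. Then
\[
q(s)\sim\sqrt{\frac2{\pi n}}\ \frac{(1-s^2)^{(n-2)/2}}{s}.
\]
Conditionally on $\cos(W,W')>s$, we have $\cos(W,W')=s+O_{\fP}(N^{-1/2})$.
\end{lem}

Fix $y\in\R$ and set $\lambda=e^{-y/2}/\sqrt{8\pi}$. The sequence $l_n=\frac n4(1-p^{-4/n})$ tends to infinity and is at most $\log p$. For large $n$, define $t\in(0,1)$ by
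\[
-(n-2)\log(1-t^2)=4\log p-\log l_n+y,
\]
so that $\{T_n\le y\}=\{L_{n,\tau}\le t\}$. Since $-\log(1-t^2)\sim4\log p/n$, we have $nt^2\sim4l_n$, and Lemma \ref{tail} gives
\begin{equation}\label{q}
q:=q(t)\sim2\lambda/p^2 .
\end{equation}
We shall use the function
\[
d(z)=\frac12\log\Big(1+\frac{zt^2}{1-t^2}\Big).
\]
It is increasing and concave, $d(0)=0$, and $d(z)\ge-\frac12\log(1-zt^2)\ge zt^2/2$ on $[0,1]$. If $\log p=O(n)$, then $t^2/(1-t^2)\sim p^{4/n}-1$. In that case there is a constant $t_0$ such that
\begin{equation}\label{scales}
t\le t_0<1,\qquad Nt^2\asymp\log p,\qquad Nd(1)\sim2\log p,\qquad Nd\big(\delta(2-\delta)\big)\sim2\log\tau^* .
\end{equation}

Finally, let $\ell_s$ be the density of the centred bivariate normal law with unit variances and correlation $s$, with respect to $\mathcal N(0,I_2)$. Diagonalizing the covariance matrix gives, under $\mathcal N(0,I_2)$ and for $|(x-1)s|<1$,
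\begin{equation}\label{mom}
\E\,\ell_s^{\,x}=(1-s^2)^{(1-x)/2}\big(1-(x-1)^2s^2\big)^{-1/2},
\qquad
\E[\ell_s\log\ell_s]=-\tfrac12\log(1-s^2).
\end{equation}

\subsection{Auxiliary variables}

Hyp 1--4 are assumed until the end of Section \ref{end}. We first dispose of the transitional band.

\begin{lem}\label{band}
The sum of $\fP(|\rho_{kj}|>t)$ over the pairs with $\tau\le j-k\le\tau+K$ tends to $0$.
\end{lem}

Since $\tau^*\le p$ and $\nu<1$, there is $c\in(0,1/2)$ such that $\tau+K\le p^{1-2c}$ for large $n$. Put $w=\lfloor p^{1-c}\rfloor$ and $G=\lfloor p/(w+\tau+K)\rfloor\sim p^c$. In $\{1,\dots,p\}$, take $G$ intervals of length $w$ separated by gaps of length $\tau+K$, and remove the elements of $\Gamma_{p,\delta}$ from them. Call the resulting blocks $J_1,\dots,J_G$. The families $(X^k)_{k\in J_e}$, $1\le e\le G$, are independent. By Hyp 3,
\begin{equation}\label{count}
\sum_{e<e'}|J_e||J_{e'}|\sim p^2/2 .
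\end{equation}
With the convention $\max\emptyset=0$, let
\[
V_{ee'}=\max_{k\in J_e,\ j\in J_{e'}}|\rho_{kj}|,
\qquad V_n=\max_{e<e'}V_{ee'} .
\]

\begin{prop}\label{aux}
We have $\fP(V_n>t)\le\fP(L_{n,\tau}>t)\le\fP(V_n>t)+o(1)$.
\end{prop}

\begin{proof}
Clearly $V_n\le L_{n,\tau}$. By \eqref{count}, only $o(p^2)$ pairs appear in $L_{n,\tau}$ and not in $V_n$. Those with $|k-j|>\tau+K$ contribute at most $o(p^2)q=o(1)$. Lemma \ref{band} covers the others.
\end{proof}

\subsection{Chen--Stein method for $V_n$}

\begin{lem}[{\cite[Theorem 1]{AGG89}}]
Let $(E_i)$ be a finite family of events. For each $i$, let $\mathcal N_i\ni i$ be a set of indices such that $E_i$ is independent of the family $(E_{i'})_{i'\notin\mathcal N_i}$. Then
\[
\Big|\fP\Big(\bigcap_iE_i^c\Big)-\exp\Big(-\sum_i\fP(E_i)\Big)\Big|\le b_1+b_2,
\]
where $b_1=\sum_i\sum_{i'\in\mathcal N_i}\fP(E_i)\fP(E_{i'})$ and $b_2=\sum_i\sum_{i'\in\mathcal N_i\setminus\{i\}}\fP(E_i\cap E_{i'})$.
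\end{lem}

We use the events $\{V_{ee'}>t\}$, two pairs of blocks being neighbours when they share a block. By the union bound, the conditional probability of $\{V_{ee'}>t\}$ given the columns of $J_e$ is at most $w^2q$. Given these columns, $V_{ee'}$ and $V_{ee''}$ are independent for $e'\ne e''$. Hence $b_1$ and $b_2$ are both at most $G^3(w^2q)^2$. Since $Gw\le p$, this is $O(1/G)$. We obtain
\begin{equation}\label{poisson}
\fP(V_n\le t)=e^{-\lambda_n}+o(1),\qquad \lambda_n=\sum_{e<e'}\fP(V_{ee'}>t).
\end{equation}

\subsection{Computation of $\lambda_n$}

\begin{prop}\label{key}
Uniformly in $e<e'$, we have $\fP(V_{ee'}>t)=(1-o(1))\,|J_e||J_{e'}|\,q$.
\end{prop}

Only the lower bound needs a proof, and we may take both blocks nonempty. Passing to subsequences, it suffices to treat the cases $\log p/n\to\infty$ and $\log p=O(n)$.

\subsubsection{The case $\log p/n\to\infty$}

Here Hyp 1 gives $\inf\delta_n>0$. If $|r|\le1-\delta$, the bivariate normal density with unit variances and correlation $r$ is at most $\sqrt{(1+|r|)/(1-|r|)}\le\sqrt{2/\delta}$ times the density of $\mathcal N(0,(1+|r|)I_2)$.

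Let $(k,j)\ne(k',j')$ belong to $J_e\times J_{e'}$. By this bound, the joint law of the directions of the distinct columns among $X^k,X^{k'},X^j,X^{j'}$ is at most $(2/\delta)^N$ times the law of independent uniform directions. Under the latter law the two exceedances are independent, even when $k=k'$ or $j=j'$. Therefore
\[
\fP(|\rho_{kj}|>t,\ |\rho_{k'j'}|>t)\le(2/\delta)^Nq^2 .
\]
Bonferroni's inequality gives $\fP(V_{ee'}>t)\ge|J_e||J_{e'}|\,q\,\big(1-w^2(2/\delta)^Nq\big)$. Since $w^2(2/\delta)^Nq=p^{-2c+o(1)}$, the proposition holds in this case.

\subsubsection{The case $\log p=O(n)$: a decoding problem}

Now \eqref{scales} holds, $\delta\log p\to\infty$ and $\tau^*\to\infty$. Choose unit vectors $a_1,\dots,a_p\in\R^p$ with $\ip{a_k}{a_j}=r_{kj}$. Let $Y_i=(g_i,g_i')$, $1\le i\le N$, be independent standard Gaussian vectors in $\R^p\times\R^p$; we call them rows. The two blocks are independent, so we may represent them as
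\[
X_i^k=\ip{a_k}{g_i}\quad(k\in J_e),\qquad X_i^j=\ip{a_j}{g_i'}\quad(j\in J_{e'}).
\]
For a pair $\alpha=(a,b)$ of unit vectors, let $E_\alpha$ be the event that the cosine of the two vectors $(\ip a{g_i})_{i\le N}$ and $(\ip b{g_i'})_{i\le N}$ exceeds $t$. Then $\fP(E_\alpha)=q/2$, and
\[
\{V_{ee'}>t\}=\bigcup_{\alpha\in A^0\times B^0}E_\alpha,
\qquad A^0=\{a_k:k\in J_e\},\quad B^0=\{\pm a_j:j\in J_{e'}\}.
\]
For any function $\hat\alpha$ of the rows, the events $\{\hat\alpha=\alpha\}$ are disjoint. As $|A^0||B^0|=2|J_e||J_{e'}|$, it follows that
\begin{equation}\label{decode}
\fP(V_{ee'}>t)\ge\sum_{\alpha\in A^0\times B^0}\fP(E_\alpha\cap\{\hat\alpha=\alpha\})
\ge|J_e||J_{e'}|\,q\,\min_{\alpha\in A^0\times B^0}\fP(\hat\alpha=\alpha\mid E_\alpha).
\end{equation}

We need an estimator $\hat\alpha$ for which this minimum tends to $1$. Put $\ell_\alpha(g,g')=\ell_t(\ip ag,\ip b{g'})$, and let $\fP_\alpha$ be the law with density $\prod_i\ell_\alpha(Y_i)$ with respect to $\fP$. Under $\fP_\alpha$ the rows are independent, centred and Gaussian, with covariance
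\[
\Sigma_\alpha=\begin{pmatrix}I&t\,ab^{\top}\\ t\,ba^{\top}&I\end{pmatrix}.
\]
The first lemma lets us replace $\fP(\,\cdot\mid E_\alpha)$ by $\fP_\alpha$, provided that a fraction of the rows is left unused.

\begin{lem}\label{contig}
Fix $\eta\in(0,1)$. For every $\kappa>0$ there is $C=C(\kappa,\eta,t_0)$ such that, for large $n$, every $\alpha$ and every event $D$ depending only on the first $N-\lfloor\eta N\rfloor$ rows,
\[
\fP(D\mid E_\alpha)\le C\,\fP_\alpha(D)+\kappa .
\]
\end{lem}

\begin{lem}\label{test}
There is $c_0=c_0(t_0)>0$ such that, for all $\alpha=(a,b)$, $\beta=(a',b')$ and $m\le N$,
\[
\fP_\alpha\Big(\prod_{i\le m}\ell_\beta(Y_i)\ge\prod_{i\le m}\ell_\alpha(Y_i)\Big)
\le\exp\big(-c_0mt^2(1-\ip a{a'}\ip b{b'})\big).
\]
\end{lem}

Call a set of unit vectors \emph{$\theta$-separated} if any two distinct elements have inner product at most $1-\theta$. Since the blocks avoid $\Gamma_{p,\delta}$, the sets $A^0$ and $B^0$ are $\delta$-separated, and
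\begin{equation}\label{sep}
\ip a{a'}\ip b{b'}\le1-\delta\qquad\text{for distinct }(a,b),(a',b')\in A^0\times B^0 .
\end{equation}

\begin{lem}\label{list}
Fix $M\ge1$ and $\eta\in(0,1)$. There is $C_0=C_0(t_0,M,\eta)$ with the following property. Let $\theta\in(0,1]$, let $A,B$ be nonempty finite sets of unit vectors, and suppose that there are unit vectors $a_*,b_*$ with
\begin{equation}\label{local}
\ip a{a_*}^2\ge1-M\theta\quad(a\in A),\qquad \ip b{b_*}^2\ge1-M\theta\quad(b\in B).
\end{equation}
Then, from any $m$ rows, one can construct sets $\cA\subset A$ and $\cB\subset B$ such that:
\begin{enumerate}
\item[(a)] every $\theta$-separated subset of $\cA$ or of $\cB$ has at most $C_0$ elements;
\item[(b)] if $\log(|A||B|)\le(1-\eta)\,m\,d(\theta(2-\theta))$, then for all $\alpha=(a,b)\in A\times B$,
\[
\fP_\alpha(a\in\cA\text{ or }b\in\cB)\ge1-C_0/(mt^2\theta);
\]
\item[(c)] if $\log(|A||B|)\le(1-\eta)\,m\,d(\theta)$, then for all $\alpha=(a,b)\in A\times B$,
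\[
\fP_\alpha(a\in\cA\text{ and }b\in\cB)\ge1-C_0/(mt^2\theta).
\]
\end{enumerate}
\end{lem}

\subsubsection{The case $\log p=O(n)$: construction of the estimator}

By Hyp 2, we can choose $\eta\in(0,1/4)$ such that
\[
(1-\eta)(1-3\eta)>\max\big(1-c,\ \limsup\,\log\tau/\log\tau^*\big).
\]
Let $m_0=\lfloor\eta N\rfloor$ and $m=N-3m_0$. Split the first $N-m_0$ rows into three batches, of sizes $m_0$, $m$ and $m_0$. By \eqref{scales}, the concavity of $d$, and the facts that $\epsilon_n\to0$ and $\tau^*\to\infty$, we have for large $n$
\begin{align}
\log(2w^2)&\le(1-\eta)\,m\,d(1-\epsilon_n),\label{c1}\\
2\log(2\tau)&\le(1-\eta)\,m\,d\big(\delta(2-\delta)\big)\le2(1-\eta)\,m\,d(\delta).\label{c2}
\end{align}
Since $\log(2\tau^2)=O(\delta\log p)$ and $m_0t^2\asymp\log p$, we can also fix $M\ge2$ such that
\begin{equation}\label{c3}
2\tau^2\exp(-c_0m_0t^2M\delta/2)\to0 .
\end{equation}
Let $C_0$ be the constant of Lemma \ref{list} for these values of $M$ and $\eta$.

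Fix $\alpha=(a,b)\in A^0\times B^0$. Below, ``with high probability'' means with $\fP_\alpha$-probability tending to $1$, uniformly in $\alpha,e,e'$. The construction itself does not use $\alpha$.

\medskip\noindent\textbf{Step 1: finding the cells.}
Partition $A^0$ into cells according to the value of $\lceil k/\tau\rceil$, and $B^0$ according to $\lceil j/\tau\rceil$. These cells have at most $\tau$ and $2\tau$ elements respectively. Apply Lemma \ref{list} to $A^0,B^0$ with $\theta=1-\epsilon_n$, using the second batch. Condition \eqref{local} is automatic, since $M\theta\ge1$ for large $n$.

Two vectors from cells whose labels differ by at least $2$ have inner product at most $\epsilon_n$. Considering even and odd labels separately, we see from (a) that each of the two resulting sets meets at most $2C_0$ cells. Retain these cells. By \eqref{c1} and (c), the cells containing $a$ and $b$ are retained with high probability.

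\medskip\noindent\textbf{Step 2: localizing inside the cells.}
For each pair of cells $(A',B')$, let $(a_*,b_*)$ maximize the likelihood of the first batch over $A'\times B'$. Put
\[
A''=\{a'\in A':\ip{a'}{a_*}^2\ge1-M\delta\},\qquad
B''=\{b'\in B':\ip{b'}{b_*}^2\ge1-M\delta\}.
\]
Consider the pair of cells which contains $\alpha$. By Lemma \ref{test}, \eqref{c3} and the union bound, $\ip a{a_*}\ip b{b_*}\ge1-M\delta/2$ with high probability. Since $x^2\ge2|x|-1$, this implies $\alpha\in A''\times B''$.

\medskip\noindent\textbf{Step 3: a bounded list.}
For each pair of cells, apply Lemma \ref{list} with $\theta=\delta$, using the second batch, to the following sets:
\begin{itemize}
\item to $A''$ and $B''$, which gives $\cA$ and $\cB$;
\item to $\{a'\}$ and $B''$ for each $a'\in A''$, which gives a set $\cB_{a'}\subset B''$;
\item to $A''$ and $\{b'\}$ for each $b'\in B''$, which gives a set $\cA_{b'}\subset A''$.
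\end{itemize}
All these sets are $\delta$-separated, so each has at most $C_0$ elements. Hence the list
\[
\cL(A',B')=\bigcup_{a'\in\cA}\big(\{a'\}\times\cB_{a'}\big)\ \cup\ \bigcup_{b'\in\cB}\big(\cA_{b'}\times\{b'\}\big)
\]
has at most $2C_0^2$ elements.

Consider again the pair of cells which contains $\alpha$. Condition on the first batch, which fixes $A''$ and $B''$, and suppose that $\alpha\in A''\times B''$. By \eqref{c2}, part (b) applies to $(A'',B'')$, and part (c) applies to $(\{a\},B'')$ and to $(A'',\{b\})$. Thus, outside an event of probability at most $3C_0/(mt^2\delta)=o(1)$, we have
\[
(a\in\cA\text{ or }b\in\cB),\qquad b\in\cB_a,\qquad a\in\cA_b .
\]
These three statements imply $\alpha\in\cL(A',B')$.

\medskip\noindent\textbf{Step 4: choosing from the list.}
Let $\cL$ be the union of the lists $\cL(A',B')$ over the pairs of retained cells. It depends only on the first two batches, it has at most $8C_0^4$ elements, and it contains $\alpha$ with high probability. Let $\hat\alpha$ maximize the likelihood of the third batch over $\cL$, with an arbitrary value if $\cL$ is empty. By Lemma \ref{test} and \eqref{sep},
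\[
\fP_\alpha(\hat\alpha\ne\alpha)\le\fP_\alpha(\alpha\notin\cL)+8C_0^4\,e^{-c_0m_0t^2\delta}=o(1).
\]
The last $m_0$ rows have not been used. Lemma \ref{contig} therefore gives $\fP(\hat\alpha\ne\alpha\mid E_\alpha)\to0$, uniformly in $\alpha,e,e'$. With \eqref{decode}, this proves Proposition \ref{key}. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}\label{end}

Proposition \ref{key}, \eqref{q} and \eqref{count} give $\lambda_n\to\lambda$. By \eqref{poisson} and Proposition \ref{aux}, $\fP(T_n\le y)\to e^{-\lambda}$. This is Theorem \ref{main}.

For the corollary, put $x=-\log(1-L_{n,\tau}^2)$ and $x_0=4\log p/n$. As $T_n$ is tight, $x/x_0\to1$ in probability. We have
\[
T_n-\big(nL_{n,\tau}^2-4\log p+\log\log p\big)=n(e^{-x}-1+x)-2x+\log\frac{1-e^{-x_0}}{x_0}.
\]
With probability tending to $1$, the first term on the right lies between two positive constant multiples of $n\min(x_0,x_0^2)$. The other two terms are $O_{\fP}(x_0)$, which is of smaller order because $n\to\infty$ and $nx_0\to\infty$.

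If $\log p=o(\sqrt n)$, the difference therefore tends to $0$ in probability, and \eqref{old} follows. Otherwise, along a subsequence, it exceeds a positive constant with probability tending to $1$, and \eqref{old} fails. \qed

\subsection{Proof of Theorem \ref{sharp}}

We keep the notations of Section \ref{nota}.

\medskip\noindent\textbf{Part (i).}
Put $r=1-\delta$. Since $\tau<p$ and $\tau^*\ge p^{1-r^2}$, the assumption forces $\liminf r>0$. For $k$ in the $e$-th diagonal block of $R$, write $X^k=\sqrt r\,U^e+\sqrt\delta\,W^k$, where all the $U^e$ and $W^k$ are independent standard Gaussian vectors.

Let $k,j$ lie in distinct blocks $e,e'$. Gaussian regression gives
\[
U^e=\sqrt r\,X^k+\sqrt\delta\,W,\qquad U^{e'}=\sqrt r\,X^j+\sqrt\delta\,W',
\]
where $X^k,X^j,W,W'$ are independent and standard. Condition on $|\rho_{kj}|>t$. The laws of $\|X^k\|$ and $\|X^j\|$ are unchanged, and $W,W'$ remain independent of $(X^k,X^j)$. Hence
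\[
\ip{U^e}{U^{e'}}=r\ip{X^k}{X^j}+O_{\fP}(\sqrt{\delta N}),\qquad
\|U^e\|^2=\|X^k\|^2+O_{\fP}(\sqrt{\delta N}),
\]
and likewise for $\|U^{e'}\|^2$. It follows that $\cos(U^e,U^{e'})=r\rho_{kj}+O_{\fP}(\sqrt{\delta/n})$.

Let $\omega=(\delta nt^2)^{1/4}\to\infty$, $\delta'=\delta(1+1/\omega)$ and $s=(1-\delta')t=rt-\omega\sqrt{\delta/n}$. We have just shown that
\[
\fP\big(|\rho_{kj}|>t,\ |\cos(U^e,U^{e'})|\le s\big)=o(q).
\]
There are at most $2p/\tau$ blocks, so
\[
\fP(L_{n,\tau}>t)\le2(p/\tau)^2q(s)+o(p^2q).
\]
By Lemma \ref{tail} and \eqref{scales},
\[
\frac{q(s)}q\sim\frac1{1-\delta'}\exp\Big((n-2)\,d\big(\delta'(2-\delta')\big)\Big)=(\tau^*)^{2+o(1)}.
\]
Thus $\fP(T_n>y)\le\tau^{-2}(\tau^*)^{2+o(1)}+o(1)\to0$ for every $y$.

\medskip\noindent\textbf{Part (ii).}
Let $\{k,k'\}$ be a block, let $j$ lie outside it, and let $\phi$ be the angle between $X^k$ and $X^{k'}$. By rotation invariance,
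\[
\rho_{k'j}=\rho_{kj}\cos\phi+\xi\sqrt{1-\rho_{kj}^2}\,\sin\phi,
\]
where $\rho_{kj},\phi,\xi$ are independent and $\xi$ is a coordinate of a uniform unit vector in $\R^{N-1}$. So $\rho_{k'j}\ge\rho_{kj}$ as soon as
\[
\xi\ge\frac{\rho_{kj}}{\sqrt{1-\rho_{kj}^2}}\,\tan\frac\phi2 .
\]
Since $\delta\to0$, regressing $X^{k'}$ on $X^k$ shows that $\phi/\sqrt{2\delta}\to1$ in probability. Condition on $\rho_{kj}>t$. By Lemma \ref{tail} and the bound $\delta\log p=O(1)$, the right-hand side above is at most $C/\sqrt N$ with probability tending to $1$, for a constant $C$ which does not depend on $y$. Also, $\sqrt N\xi$ is asymptotically standard normal. By symmetry in the sign of $X^j$, there is thus $c_1>0$, independent of $y$, such that
\[
\fP(|\rho_{kj}|>t\text{ or }|\rho_{k'j}|>t)\le(2-c_1+o(1))\,q .
\]
Group the entries in such couples; an incomplete last block contributes only $O(pq)$. The union bound gives $\limsup\fP(T_n>y)\le(1-c_1/2)\lambda$. For large $y$ this is smaller than $1-e^{-\lambda}=\fP(Z>y)$.

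\medskip\noindent\textbf{Part (iii).}
Let $\epsilon=\pm\epsilon_n$ be the common value of the transitional entries. Cut $\{1,\dots,p\}$ into intervals of length $2(\tau+K)+1$. In each full interval, with first element $k_0$, keep the group
\[
\{k_0+i\tau:\ 0\le i\le\lfloor K/\tau\rfloor+1\}.
\]
For $R(K+2,\epsilon_n)$, take instead the full diagonal blocks as groups, and $\epsilon=\epsilon_n$. In both cases distinct groups are independent. The pairs inside groups have correlation $\epsilon$, they appear in $L_{n,\tau}$, and their number is $p^{1+\nu+o(1)}$.

In each group we can write, with standard Gaussian vectors $U$ and $W^k$,
\[
X^k=\sqrt{1-\epsilon}\,W^k+\sqrt\epsilon\,U\quad(\epsilon\ge0),
\qquad
\sqrt{1-\epsilon}\,W^k=X^k+\sqrt{-\epsilon}\,U\quad(\epsilon<0).
\]
Here $U$ is independent of $(W^k)$ in the first case and of $(X^k)$ in the second, and different groups use independent copies of $U$. In both cases all the $W^k$ are independent.

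Since $\log p=o(n)$, Gaussian tail bounds and a union bound show that all these vectors have squared norm $N(1+o_{\fP}(1))$, uniformly. They also show that the inner products of independent vectors among them are uniformly $O_{\fP}(\sqrt{N\log p})$. Expanding the inner products gives, uniformly over the pairs inside groups,
\[
\rho_{kj}=\epsilon+\cos(W^k,W^j)+o_{\fP}\big(\sqrt{\log p/n}\big).
\]
Choose $x>0$ with $2-\gamma<x<\sqrt{2+2\nu}$. The events
\[
\big\{\operatorname{sign}(\epsilon)\cos(W^k,W^j)>x\sqrt{\log p/n}\big\}
\]
are pairwise independent, and each has probability $p^{-x^2/2+o(1)}$ by Lemma \ref{tail}. The expected number of them which occur tends to infinity, so by Chebyshev's inequality at least one occurs with probability tending to $1$. Then $L_{n,\tau}\ge(\gamma+x-o_{\fP}(1))\sqrt{\log p/n}$. Since $\gamma+x>2$, we conclude that $T_n\to+\infty$. \qed

\section{Proofs of technical results}\label{tech}

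\subsection{Proof of Lemma \ref{tail}}

The cosine has density $c_N(1-x^2)^{(N-3)/2}$ on $(-1,1)$, where
\[
c_N=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}\sim\sqrt{\frac N{2\pi}}.
\]
An integration by parts gives
\[
\int_s^1(1-x^2)^{\frac{N-3}2}dx=\frac{(1-s^2)^{\frac{N-1}2}}{(N-1)s}-\int_s^1\frac{(1-x^2)^{\frac{N-1}2}}{(N-1)x^2}\,dx .
\]
The last integral is at most the left-hand side divided by $(N-1)s^2$. This proves the first claim.

For $x,h\ge0$ we have $1-(x+h)^2\le(1-x^2)(1-h^2)$. Hence $q(s+h)\le e^{-(N-3)h^2/2}q(s)$, which proves the second claim. \qed

\subsection{Proof of Lemma \ref{band}}

Choose $\gamma'>\gamma$ with $\gamma'+\sqrt{2+2\nu}<2$, and put $x=2/\gamma'>1$. By \eqref{mom}, $\log\E\,\ell_r^{\,x}\sim x(x-1)r^2/2$ as $r\to0$.

Let $r=r_{kj}$ with $|r|\le\epsilon_n$. The law of $(X^k,X^j)$ has density $\prod_i\ell_r(X^k_i,X^j_i)$ with respect to the law of two independent columns. H\"older's inequality and \eqref{q} give, uniformly in such pairs,
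\[
\fP(|\rho_{kj}|>t)\le(\E\,\ell_r^{\,x})^{N/x}q^{1-1/x}
\le p^{(x-1)\gamma'^2/2-2(1-1/x)+o(1)}=p^{-(2-\gamma')^2/2+o(1)} .
\]
There are at most $p(K+1)\le p^{1+\nu+o(1)}$ pairs, and $1+\nu<(2-\gamma')^2/2$. \qed

\subsection{Proof of Lemma \ref{contig}}

Let $\Sigma_t$ be the $2\times2$ correlation matrix with off-diagonal entry $t$. Put
\[
\xi_i=\Sigma_t^{-1/2}\big(\ip a{g_i},\ip b{g_i'}\big)^{\top},\qquad S_m=\sum_{i\le m}\xi_i\xi_i^{\top},
\]
and regard symmetric $2\times2$ matrices as points of $\R^3$. The event $E_\alpha$ and the positive density $d\fP_\alpha/d\fP$ are functions of $S_N$. In particular, $\fP$ and $\fP_\alpha$ have the same conditional laws given $S_N$.

Under $\fP_\alpha$ the $\xi_i$ are independent and standard, so $S_m$ has the standard Wishart density $\varphi_m$. With $m_0=\lfloor\eta N\rfloor$, we get
\[
\fP(D\mid S_N=s)=\frac{\E_\alpha[\mathbf 1_D\,\varphi_{m_0}(s-S_{N-m_0})]}{\varphi_N(s)}
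\le\fP_\alpha(D)\,\frac{\sup\varphi_{m_0}}{\varphi_N(s)} .
\]
We use the local limit theorem \cite[Theorem 19.1]{BR76}: for i.i.d.\ vectors with finite nonsingular covariance, if some partial sum has a bounded density, then the densities of the normalized sums converge uniformly to the Gaussian density. It applies here because $\varphi_3(s)$ is a multiple of $e^{-\operatorname{tr}(s)/2}$ on the positive definite cone. Thus $\sup\varphi_{m_0}=O(m_0^{-3/2})$. Moreover, for each fixed $Q$, the function $N^{3/2}\varphi_N$ is bounded below on $\{\|s-NI\|\le Q\sqrt N\}$ for large $n$. Consequently
\[
\fP(D\mid E_\alpha)\le C(Q,\eta)\,\fP_\alpha(D)+\fP\big(\|S_N-NI\|>Q\sqrt N\ \big|\ E_\alpha\big).
\]

The last term does not depend on $\alpha$. Given $E_\alpha$, the two columns have $\chi^2_N$ squared norms, and their cosine is $t+O_{\fP}(N^{-1/2})$ by Lemma \ref{tail}. Their Gram matrix is therefore $N\Sigma_t+O_{\fP}(\sqrt N)$. Since $t\le t_0$, this gives $S_N=NI+O_{\fP}(\sqrt N)$. So the last term is at most $\kappa$ if $Q$ is large enough. \qed

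\subsection{Proof of Lemma \ref{test}}

By Markov's inequality, the probability is at most $(\E\sqrt{\ell_\alpha\ell_\beta})^m$. The spectra of $\Sigma_\alpha$ and $\Sigma_\beta$ lie in $[1-t_0,2]$. Hence the eigenvalues $x_i$ of $\Sigma_\alpha^{-1/2}\Sigma_\beta\Sigma_\alpha^{-1/2}$ lie in a compact subset of $(0,\infty)$ which depends only on $t_0$. A Gaussian integration then gives
\[
\E\sqrt{\ell_\alpha\ell_\beta}=\prod_i\Big(\frac{2\sqrt{x_i}}{1+x_i}\Big)^{1/2}\le\exp\Big(-c_0\sum_i(x_i-1)^2\Big).
\]
Finally, with $\|\cdot\|_F$ the Frobenius norm,
\[
\sum_i(x_i-1)^2\ge\tfrac14\|\Sigma_\beta-\Sigma_\alpha\|_F^2=t^2\big(1-\ip a{a'}\ip b{b'}\big).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{list}}

Before each row is read, the posterior distribution of $\alpha$ determines two subspaces of bounded dimension. Only boundedly many separated vectors can be close to such a subspace. If the true vectors are not close to them, the next row raises the logarithm of the posterior mass of $\alpha$ by a definite amount on average. That mass is at most $1$, so this cannot happen too often.

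We start with an estimate for a single row $(g,g')$. Expectations and $L^2$ norms without a subscript $\alpha$ or $\beta$ refer to the standard Gaussian law.

\begin{lem}\label{step}
Let $H,H'$ be subspaces of $\R^p$, with orthogonal projections $\Pi,\Pi'$. Let $\alpha=(a,b)$ and $\zeta\in(0,1)$, and put
\[
z=1-\|\Pi a\|^2\|\Pi'b\|^2,\qquad
\bar\ell_\alpha=\E[\ell_\alpha\mid\Pi g,\Pi'g'],\qquad
h=\frac{\ell_\alpha+\zeta^2}{\bar\ell_\alpha+\zeta^2}.
\]
Let $u$ and $u'$ be the unit vectors along $a-\Pi a$ and $b-\Pi'b$, each replaced by $0$ if the corresponding vector vanishes. There is $C=C(t_0)$ such that, for every $\beta=(a',b')$,
\begin{align}
\E_\alpha\log h&\ge d(z)-C\zeta t^2z,\label{s1}\\
\E_\alpha(\log h)^2&\le C\zeta^{-2}t^2z,\label{s2}\\
\E[h\,\ell_\beta]&\le1+C\zeta^{-2}t^2\sqrt z\,\big(\ip{a'}u^2+\ip{b'}{u'}^2\big)^{1/2}.\label{s3}
\end{align}
\end{lem}

\begin{proof}
Under $\fP_\beta$, the vectors $\Pi g$ and $\Pi'g'$ are standard Gaussian in $H$ and $H'$, with cross-covariance $t\,\Pi a'(\Pi'b')^{\top}$. Their joint density $\bar\ell_\beta=\E[\ell_\beta\mid\Pi g,\Pi'g']$ is therefore distributed, under $\fP$, as $\ell_s$ with $s=t\|\Pi a'\|\|\Pi'b'\|$.

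Write $\ell=\ell_\alpha$ and $\bar\ell=\bar\ell_\alpha$. For $\bar\ell$ we have $s^2=t^2(1-z)$. By \eqref{mom} and orthogonality,
\begin{equation}\label{L2}
\|\ell-\bar\ell\|_2^2=\frac1{1-t^2}-\frac1{1-t^2(1-z)}\le Ct^2z .
\end{equation}

\emph{Proof of \eqref{s1}.} The function $\psi(x)=x\log(x+\zeta^2)-x\log x-4\zeta\sqrt x$ is convex on $(0,\infty)$. Indeed,
\[
x\psi''(x)=\Big(\frac{\zeta^2}x\Big)^{1/2}-\Big(\frac{\zeta^2}{x+\zeta^2}\Big)^2\ge0 .
\]
Jensen's inequality gives $\E\psi(\ell)\ge\E\psi(\bar\ell)$. Hence
\begin{align*}
\E_\alpha\log h&=\E[\ell\log(\ell+\zeta^2)]-\E[\bar\ell\log(\bar\ell+\zeta^2)]\\
&\ge\E[\ell\log\ell]-\E[\bar\ell\log\bar\ell]-4\zeta\big(\E\,\bar\ell^{\,1/2}-\E\,\ell^{1/2}\big).
\end{align*}
By \eqref{mom}, the first difference equals $d(z)$. Also, $\E\,\ell_s^{1/2}=(1-s^2)^{1/4}(1-s^2/4)^{-1/2}$ is a Lipschitz function of $s^2\in[0,t_0^2]$, so the last bracket is at most $Ct^2z$.

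\emph{Proof of \eqref{s2}.} We have $\ell\le(\bar\ell+\zeta^2)h$ and $h(\log h)^2\le(h-1)^2$. Therefore
\[
\E_\alpha(\log h)^2\le\E\big[(\bar\ell+\zeta^2)(h-1)^2\big]=\E\,\frac{(\ell-\bar\ell)^2}{\bar\ell+\zeta^2}\le\zeta^{-2}\|\ell-\bar\ell\|_2^2,
\]
and \eqref{L2} applies.

\emph{Proof of \eqref{s3}.} Let $\ell_\beta^+$ be the conditional expectation of $\ell_\beta$ given the projections of $g$ and $g'$ on $H+\R u$ and $H'+\R u'$. The variable $h-1=(\ell-\bar\ell)/(\bar\ell+\zeta^2)$ is a function of these projections, and its conditional mean given $(\Pi g,\Pi'g')$ is zero. Thus
\[
\E[h\,\ell_\beta]-1=\E\big[(h-1)(\ell_\beta^+-\bar\ell_\beta)\big]\le\zeta^{-2}\|\ell-\bar\ell\|_2\,\|\ell_\beta^+-\bar\ell_\beta\|_2 .
\]
Put $x=\|\Pi a'\|^2$, $x'=\|\Pi'b'\|^2$, $x_+=x+\ip{a'}u^2$ and $x'_+=x'+\ip{b'}{u'}^2$. These four numbers lie in $[0,1]$. As in \eqref{L2},
\[
\|\ell_\beta^+-\bar\ell_\beta\|_2^2=\frac1{1-t^2x_+x'_+}-\frac1{1-t^2xx'}\le Ct^2\big(\ip{a'}u^2+\ip{b'}{u'}^2\big).
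\]
Together with \eqref{L2}, this gives \eqref{s3}.
\end{proof}

We now prove Lemma \ref{list}. Call the rows $Y_1,\dots,Y_m$. The parameter $\zeta\in(0,1/3)$ will be fixed at the end, as a function of $t_0,M,\eta$. The letter $C$ denotes constants which depend only on $t_0$ and $M$.

\medskip\noindent\textbf{Construction of $\cA$ and $\cB$.}
For $1\le i\le m$, let $\mu_i$ be the probability on $A\times B$ with $\mu_i(\beta)$ proportional to $\prod_{l<i}\ell_\beta(Y_l)$. For $a'\in A$, let $a'_\perp$ be the component of $a'$ orthogonal to $a_*$. By \eqref{local}, the matrix
\[
\sum_{\beta=(a',b')}\mu_i(\beta)\,a'_\perp(a'_\perp)^{\top}
\]
has trace at most $M\theta$. Let $H_i$ be the span of $a_*$ and of the eigenvectors of this matrix with eigenvalue larger than $\zeta^6\theta$. Then $\dim H_i\le1+M\zeta^{-6}$, and
\begin{equation}\label{flat}
\sum_{\beta=(a',b')}\mu_i(\beta)\ip{a'}u^2\le\zeta^6\theta\qquad\text{for every unit vector }u\perp H_i .
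\end{equation}
Let $\Pi_i$ be the orthogonal projection on $H_i$, and set
\[
A_i=\{a'\in A:\ \|a'-\Pi_ia'\|^2<(1-\zeta)\theta\},
\qquad
\cA=\{a'\in A:\ a'\in A_i\text{ for at least }\zeta m\text{ values of }i\}.
\]
Define $H_i'$, $\Pi_i'$, $B_i$ and $\cB$ in the same way, from $b_*$ and the second coordinate.

\medskip\noindent\textbf{Proof of (a).}
By \eqref{local}, each $a'\in A$ is within distance $\sqrt{2M\theta}$ of $a_*$ or of $-a_*$, and so is $\Pi_ia'$. These two balls of $H_i$ can be cut into at most $C_1=C_1(M,\zeta)$ pieces of diameter at most $\sqrt{\zeta\theta}$.

Take a $\theta$-separated set of $s$ vectors of $A_i$ whose projections lie in one piece, and let $v_1,\dots,v_s$ be their components orthogonal to $H_i$. The squared distance between two of these vectors is at least $2\theta$, so $\|v_l-v_{l'}\|^2\ge(2-\zeta)\theta$ for $l\ne l'$. Hence
\[
\frac{s(s-1)}2(2-\zeta)\theta\le\sum_{l<l'}\|v_l-v_{l'}\|^2\le s\sum_l\|v_l\|^2\le s^2(1-\zeta)\theta,
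\]
which gives $s\le2/\zeta$. Thus a $\theta$-separated subset of $A_i$ has at most $2C_1/\zeta$ elements.

If $S\subset\cA$ is $\theta$-separated, then $\zeta m|S|\le\sum_i|S\cap A_i|\le2C_1m/\zeta$. So $|S|\le2C_1/\zeta^2$. The same argument applies to $\cB$.

\medskip\noindent\textbf{Proof of (b) and (c).}
Fix $\alpha=(a,b)\in A\times B$ and put $\Lambda=mt^2\theta$. Let $z_i$ and $h_i$ be the number and the function given by Lemma \ref{step} for the subspaces $H_i,H_i'$. They are determined by $Y_1,\dots,Y_{i-1}$. Since $a_*\in H_i$ and $b_*\in H_i'$, we have $z_i\le2M\theta$.

We first bound $\sum_i\log h_i(Y_i)$ from below. By \eqref{s1}, the conditional mean of the $i$-th term under $\fP_\alpha$ is at least $d(z_i)-C\zeta t^2\theta$. By \eqref{s2}, the martingale obtained by subtracting the conditional means has variance at most $C\zeta^{-2}\Lambda$. By Chebyshev's inequality, outside an event of $\fP_\alpha$-probability at most $C/(\zeta^4\Lambda)$,
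\begin{equation}\label{low}
\sum_{i\le m}\log h_i(Y_i)\ge\sum_{i\le m}d(z_i)-C\zeta\Lambda .
\end{equation}

For the upper bound, let $f_i=\sum_\beta\mu_i(\beta)\ell_\beta$. The product of these predictive densities telescopes:
\[
\prod_{i\le m}f_i(Y_i)=\frac1{|A||B|}\sum_\beta\prod_{i\le m}\ell_\beta(Y_i)\ge\frac1{|A||B|}\prod_{i\le m}\ell_\alpha(Y_i).
\]
Therefore
\[
\prod_{i\le m}h_i(Y_i)\le|A||B|\,\Theta,\qquad\text{where }\ \Theta=\prod_{i\le m}\frac{h_i(Y_i)f_i(Y_i)}{\ell_\alpha(Y_i)} .
\]
Under $\fP_\alpha$, the conditional mean of the $i$-th factor of $\Theta$ given the earlier rows is the integral of $h_if_i$ against the standard Gaussian law. By \eqref{s3}, the Cauchy--Schwarz inequality, \eqref{flat} and its analogue for $H_i'$, this integral is at most
\[
1+C\zeta^{-2}t^2\sqrt{2M\theta}\,\sqrt{2\zeta^6\theta}\le1+C\zeta t^2\theta .
\]
So $\E_\alpha\Theta\le e^{C\zeta\Lambda}$. By Markov's inequality, outside an event of $\fP_\alpha$-probability at most $e^{-\zeta\Lambda}\le1/(\zeta\Lambda)$,
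\begin{equation}\label{up}
\sum_{i\le m}\log h_i(Y_i)\le\log(|A||B|)+C\zeta\Lambda .
\end{equation}
Combining \eqref{low} and \eqref{up}, we find $C_2=C_2(t_0,M)$ such that, with $\fP_\alpha$-probability at least $1-C_2/(\zeta^4\Lambda)$,
\begin{equation}\label{budget}
\sum_{i\le m}d(z_i)\le\log(|A||B|)+C_2\zeta\Lambda .
\end{equation}

Let $z_0=\theta(2-\theta)$ in case (b), and $z_0=\theta$ in case (c). In both cases $\Lambda\le2m\,d(z_0)$, so the right-hand side of \eqref{budget} is at most $(1-\eta+2C_2\zeta)\,m\,d(z_0)$. Suppose that the event in the conclusion does not occur.
\begin{itemize}
\item In case (b), we have $a\notin\cA$ and $b\notin\cB$. For at least $(1-2\zeta)m$ indices $i$, both $a\notin A_i$ and $b\notin B_i$. For these indices, $z_i\ge1-(1-(1-\zeta)\theta)^2\ge(1-\zeta)z_0$.
\item In case (c), we have $a\notin\cA$ or $b\notin\cB$. For at least $(1-\zeta)m$ indices $i$, we then have $z_i\ge(1-\zeta)\theta=(1-\zeta)z_0$.
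\end{itemize}
By concavity of $d$, the left-hand side of \eqref{budget} is at least $(1-3\zeta)\,m\,d(z_0)$ in both cases. Choose $\zeta$ with $(3+2C_2)\zeta<\eta$. Then \eqref{budget} is violated, which happens with probability at most $C_2/(\zeta^4\Lambda)$. The lemma follows with $C_0=\max(2C_1\zeta^{-2},\,C_2\zeta^{-4})$. \qed

\end{document}
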